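\documentclass[conference, onecolumn, compsoc, 11pt]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{ppt}{Property}

\begin{document}

\title{Short Proofs of Corrected Delay Bounds\\ for Deterministic P2P Streaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\normalfont
We study the delay of streaming at rate $R$ to $n$ peers of upload capacity $C$, over trees that are protected against departures by redundant links. Bojja Venkatakrishnan and Viswanath stated an upper bound on the steady state delay of their deterministic algorithm for this problem, and a lower bound of the same order. We give short, self-contained proofs in their model. The main simplification is in the lower bound, where an analysis of degree distributions is replaced by the fact that no layer of a tree has more nodes than the tree has leaves.

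Both original statements fail at some rates. With at most $\Delta$ children per peer in each tree, we prove the lower bound for $R\geq C/\Delta$ and $n\geq 2R/(C-R)$, with additive constant $2$ in place of one of order $\Delta^2$. For $R\leq C/\Delta$ we find the minimum delay exactly. This covers every case in which the original lower bound is true. We also determine the rates at which the original upper bound holds for all $n$, and prove it at each of them. They include $R=Cm/(m+1)$ for all integers $m\geq 3$.
\end{abstract}

\section{Introduction} \label{sec:intro}

A peer-to-peer (P2P) streaming system relies on its $n$ viewers to relay a live stream to one another. The stream, of rate $R$, is usually cut into substreams, and each substream is sent down a spanning tree. Branching makes a tree shallow, but it also lets one departure cut off several subtrees. Redundant links guard against this, and they must be paid for out of the upload capacity $C$ of the peers. When $R$ is close to $C$, few such links are affordable, so the trees must be thin and the delay grows. The relevant parameter is the ratio of the rate to the spare capacity,
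\[
x=\frac{R}{C-R}.
\]

This tradeoff was identified by Bojja Venkatakrishnan and Viswanath~\cite{bv}. They designed a deterministic distributed algorithm that uses $m=\lceil x\rceil$ substreams. Their Theorem~1 states that its steady state delay $D$ satisfies
\begin{align}
D\leq \log_2\frac{n+1}{x+1}+2x-2 \label{eq:oldupper}
\end{align}
for $R\in(0,C)$; here we have written $1-R/C$ as $1/(x+1)$. Their Theorem~2 states that any overlay with degree bound $\Delta$, enough redundancy and $n\geq 3x$ peers has
\begin{align}
D\geq \log_\Delta n+\frac{x}{2}+\log_\Delta\frac{2}{x}-c,
\qquad c=(\Delta-2)\log_\Delta\frac{\Delta!}{2}+\ln(\Delta-1)+2. \label{eq:oldlower}
\end{align}
The second bound makes the algorithm near optimal, and it has by far the longer proof.

In this paper we prove both bounds by direct counting. Some care with the range of rates is needed, since neither is true in the generality stated. For $R=5C/7$ and $n=8$ there is a steady state of delay $5$, while the right side of~\eqref{eq:oldupper} is below $4.4$. For $R=C/9$, $\Delta=2$ and $n=7$ there is an admissible overlay of delay $3$, while the right side of~\eqref{eq:oldlower} exceeds $4.8$. Both examples are instances of the theorems below.

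\subsection{~Our Results}

We work in the model of~\cite{bv}, which is recalled in Section~\ref{sec:model}. Delay is counted in hops from the server. The first theorem gives a sharp form of the upper bound.

\begin{thm} \label{thm:upper}
Let $C/2<R<C$ and $m=\lceil x\rceil$. In every steady state of the algorithm of~\cite{bv} with $n$ peers,
\begin{align}
D\leq \log_2\frac{n}{2m-2}+2m-2. \label{eq:upper}
\end{align}
Some steady state attains equality whenever $n=2^b(2m-2)$ for an integer $b\geq0$. Consequently,~\eqref{eq:oldupper} holds for all $n$ and all steady states if and only if
\begin{align}
(x+1)\,4^{m-x}\leq 2m-2. \label{eq:range}
\end{align}
In particular, it holds at $R=Cm/(m+1)$ for every integer $m\geq3$.
\end{thm}

For $R\leq C/2$ and $n=1$, the right side of~\eqref{eq:oldupper} is less than $1$, which no overlay can achieve. So Theorem~\ref{thm:upper} proves~\eqref{eq:oldupper} at every rate at which it is valid for all $n$. The second theorem is the converse.

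\begin{thm} \label{thm:lower}
Consider overlays of rate $R\in(0,C)$ that meet the redundancy requirement of~\cite{bv} (Property~\ref{ppt:red} below), and in which each peer has at most $\Delta\geq2$ children in each tree.
\begin{enumerate}
\item[(a)] If $R\geq C/\Delta$ and $n\geq 2x$, then every such overlay has
\begin{align}
D>\log_\Delta n+\frac{x}{2}+\log_\Delta\frac{2}{x}-2. \label{eq:lower}
\end{align}
\item[(b)] If $R\leq C/\Delta$, then the least delay of such an overlay is exactly $\lceil\log_\Delta((\Delta-1)n+1)\rceil$. It is attained with a single substream and at most $\Delta$ upload links per peer.
\end{enumerate}
\end{thm}

Since $c\geq2$, part~(a) implies~\eqref{eq:oldlower} for all $R\geq C/\Delta$. At lower rates, part~(b) is the best possible lower bound, so it implies~\eqref{eq:oldlower} for every $n$, $R$ and $\Delta$ for which that bound is true.

The same counting also closes the gap between the terms $2x$ and $x/2$. For static overlays of binary trees with Property~\ref{ppt:red}, when $R\geq 3C/4$ and $n\geq 2x^2$, the least delay lies between $\log_2(n/x)+x-3$ and $\log_2(n/x)+x+1$ (Propositions~\ref{prop:static} and~\ref{prop:tight}). This is not needed for the two theorems.

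\subsection{~Related Work}

\begin{table}[t]
\normalsize
\renewcommand{\arraystretch}{1.1}
\centering
\begin{tabular}{|l|l|l|}
\hline
 & Proof in~\cite{bv} & \textbf{This paper} \\
\hline\hline
Data kept about a tree & fraction of nodes of each degree & number of leaves \\ \hline
Reduction to an extremal tree & nodes sorted by degree & none \\ \hline
Depth estimate & recursion over the degrees & one split of the layers \\ \hline
Further steps & telescoping product, & none \\
 & harmonic sum, derivative & \\ \hline
Additive constant & of order $\Delta^2$ & $2$ \\ \hline
\end{tabular}
\caption{The two proofs of the converse, for $R\geq C/\Delta$.}
\label{table:comparison}
\end{table}

The closest work is~\cite{bv}, and we know of no other proof of its bounds. The model, the algorithm and the placement of the redundant links are from there. So is the first step of our converse, that the capacity constraint forces some tree to have few leaves. We replace the remainder of that argument, namely Proposition~4 of~\cite{bv} and the optimization that follows it. Table~\ref{table:comparison} lists the differences. The proof of the upper bound in~\cite{bv} is already short. Ours follows a single path, and it needs neither a lower bound on the lengths of the chains nor a count of the branching nodes.

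Streaming over several trees with disjoint sets of interior nodes is the basis of SplitStream~\cite{splitstream}. Liu et al.~\cite{liu} bound the tree depth under various constraints on peer selection. Zhu and Hajek~\cite{zhu} bound it in states where none of their update rules applies, which is also how we treat the steady state.

The facts about trees that we use are elementary and well known. Counting nodes layer by layer under a degree bound is the argument behind the Moore bound~\cite{hs}. That few leaves force a long path goes back at least to Lesniak~\cite{lesniak}, and Qiao and Zhan~\cite{qz} give the exact relation for unrooted trees of unrestricted degree. Bounding depth by the shrinking of subtree sizes is the usual analysis of weight-balanced trees~\cite{nr}. Our contribution is to show that these facts suffice. Each is proved where it is used.

\section{System Model} \label{sec:model}

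There are $n$ peers, each of upload capacity $C$. The stream is divided, without coding, into substreams of rates $r_i>0$ with $\sum_i r_i=R<C$. Substream $i$ is carried by a directed graph $G_i$ on the peers, and each link of $G_i$ uses $r_i$ of the capacity of its sender. The routes of earliest arrival form a spanning tree $T_i$ of $G_i$, whose root is fed by the server. The other links of $G_i$ are called \emph{redundant}. The words child, leaf and subtree refer to $T_i$, and the subtree of a peer includes that peer.

\emph{Layer} $j$ of a tree consists of the peers $j$ hops from the server, so the root is layer~$1$. The \emph{delay} $D$ is the largest number of layers in any $T_i$. Depth is likewise counted in layers in the proofs of Theorem~1 and Proposition~4 of~\cite{bv}.

The requirement of enough redundancy to handle departures is formalized in~\cite[Section~7, Equation~(8)]{bv} by charging $j-1$ redundant links to each peer with $j\geq2$ children. We use the same hypothesis.

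\begin{ppt} \label{ppt:red}
Each $G_i$ has at least $\sum_v (j_v-1)$ redundant links, where $v$ ranges over the peers that are not leaves of $T_i$ and $j_v$ is the number of children of $v$.
\end{ppt}

If a peer may have at most $\Delta$ upload links in total, then it has at most $\Delta$ children in each tree. Theorem~\ref{thm:lower} therefore holds under either reading of the degree bound.

\section{Overview of Steady State Structure} \label{sec:structure}

The overlays of~\cite{bv} are built from a tree in two steps. We need these steps only to construct examples. The proofs of~\eqref{eq:upper} and~\eqref{eq:lower} do not use them.

\textbf{Adding redundancy:} Take a rooted tree with ordered children, and list its peers in depth-first preorder. Let every leaf except the last send a link to the next peer on the list. Each child other than a first child gains exactly one link, from the last leaf in the subtree of its preceding sibling. Hence Property~\ref{ppt:red} holds. The sender of a new link is no closer to the server than the receiver, so the delay is unchanged. Each leaf now has at most one upload link, and the other out-degrees are as before. If a peer departs and its first child is reconnected, the new links reach all its other children.

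\textbf{Sharing the load:} Let $m=\lceil x\rceil$. Suppose a binary tree on $n$ nodes has $B$ nodes with two children, where $mB\leq n$. Place $m$ copies of it on the peers, with these nodes on disjoint sets of peers. Add redundancy to each copy and give it rate $R/m$. Every peer then has at most $m+1$ upload links, of total rate at most $R(1+1/m)\leq R(1+1/x)=C$.

\section{Algorithm} \label{sec:algorithm}

Let $R>C/2$, so that $m\geq2$. The algorithm of~\cite[Section~4]{bv} maintains $m$ binary trees, with redundant links placed as above. Call a peer a \emph{chain head} if it has fewer than two children and is either the root or the child of a peer with two children. In the absence of churn, the trees are changed by the following rules.
\begin{enumerate}
\item[(i)] A peer that is cut off from a substream rejoins through the server.
\item[(ii)] If the subtrees of two siblings differ in size by more than one, the tree is rebalanced, either directly or by copying the shape of a balanced tree. A balanced tree refuses such copying.
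\item[(iii)] A chain head whose subtree has more than $2m-2$ peers takes a second child.
\item[(iv)] A peer with two children drops the link to the second if the subtree of either child has fewer than $m-1$ peers.
\end{enumerate}
A \emph{steady state} is one in which no rule calls for a change. Like the original statement, Theorem~\ref{thm:upper} concerns only these states. It does not depend on the messages that implement the rules, and it makes no claim about convergence.

\section{Proof of Theorem~\ref{thm:upper}} \label{sec:upper}

\begin{proof}[Proof of the bound~\eqref{eq:upper}]
By rule~(i), the trees span all the peers. Take a path of $D$ peers from a root to a leaf, and let $u$ be the first peer on it with fewer than two children. Let $b$ be the number of peers before $u$, and let $\ell$ be the size of the subtree of $u$.

By rule~(ii), each of the first $b$ steps leads from a subtree of some size $s$ to one of size at most $\lceil (s-1)/2\rceil\leq s/2$. Hence $\ell\leq n/2^b$, and
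\[
D\leq b+\ell\leq \log_2 n+(\ell-\log_2\ell).
\]
Since $u$ is a chain head, rule~(iii) gives $\ell\leq 2m-2$. The function $\ell-\log_2\ell$ is nondecreasing on the positive integers, because $\ell+1\leq2\ell$. This proves~\eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of sharpness and of the criterion~\eqref{eq:range}]
Let $S_n$ be a path of $n$ nodes if $n\leq2m-2$. Otherwise let it be a root with subtrees $S_{\lfloor (n-1)/2\rfloor}$ and $S_{\lfloor n/2\rfloor}$, both of which have at least $m-1$ nodes. If $S_n$ has $B\geq1$ nodes with two children, then it ends in $B+1$ paths, so $n\geq B+(B+1)(m-1)\geq mB$. Section~\ref{sec:structure} therefore turns $S_n$ into an overlay, and no rule calls for a change in it. For $n=2^b(2m-2)$, moving to the second child $b$ times leads to a path of $2m-2$ peers. So~\eqref{eq:upper} holds with equality.

The right side of~\eqref{eq:oldupper} minus the right side of~\eqref{eq:upper} equals
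\[
\log_2\left(1+\frac1n\right)+\log_2\frac{2m-2}{(x+1)\,4^{m-x}}.
\]
If~\eqref{eq:range} holds, this is positive for all $n$, and~\eqref{eq:oldupper} follows. Otherwise it is negative for large $n$, and the steady states just built violate~\eqref{eq:oldupper}. At $R=Cm/(m+1)$ we have $x=m$, and~\eqref{eq:range} becomes $m\geq3$.
\end{proof}

The derivation in~\cite{bv} substitutes $m=x$, and so does not cover the rates between these values. The failure there is not a matter of convention. Leaving the hop from the server uncounted would double the right side of~\eqref{eq:range}. That would admit $R=2C/3$, but the bound would still fail for $x$ slightly above any positive integer.

\section{Rate-Delay Tradeoff} \label{sec:tradeoff}

The term $2m$ in~\eqref{eq:upper} arises because the algorithm lets a chain double in length before splitting it. A static overlay with chains of nearly equal length does better, and it meets~\eqref{eq:oldupper} at every rate from $3C/4$ upward.

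\begin{prop} \label{prop:static}
For $3C/4\leq R<C$ and every $n$, there is an overlay of binary trees with Property~\ref{ppt:red} and
\[
D\leq\log_2\frac{n}{x+1}+x+1.
\]
This is less than the right side of~\eqref{eq:oldupper}.
\end{prop}

\begin{proof}
Here $x\geq3$. Let $m=\lceil x\rceil$. It suffices to achieve $D\leq\log_2(n/m)+m$, since $m\leq x+1\leq 2x-2$ and $t-\log_2t$ increases for $t\geq2$. If $n<m$, a path does this.

Otherwise let $B=\lfloor n/m\rfloor\geq1$. Take a binary tree with $B$ internal nodes and $B+1$ leaves, in which each leaf has at most $\lceil\log_2(B+1)\rceil\leq\log_2B+1$ nodes above it. Since $B+1\leq n-B\leq(B+1)(m-1)$, we can replace each leaf by a path of between $1$ and $m-1$ nodes so that there are $n$ nodes in all. The resulting tree has at most $\log_2B+m$ layers. As $mB\leq n$, Section~\ref{sec:structure} turns it into an overlay.
\end{proof}

\section{Converse} \label{sec:converse}

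Layer $j$ of a tree has at most $\Delta^{j-1}$ peers. Hence, for every integer $k\geq0$,
\begin{align}
\text{the first $k$ layers hold at most } \frac{\Delta^k-1}{\Delta-1} \text{ peers.} \label{eq:moore}
\end{align}
Taking $k=D$ gives
\begin{align}
(\Delta-1)n+1\leq\Delta^D. \label{eq:mooreD}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
In a tree with $L$ leaves, the other $n-L$ peers have $n-1$ children in all. Property~\ref{ppt:red} thus requires $L-1$ redundant links, in addition to the $n-1$ links of the tree. Now fix a tree $T_i$ with the fewest leaves, say $L$. Every substream has at least $n+L-2$ links, so $R(n+L-2)\leq nC$. Since $C/R=1+1/x$ and $n\geq2x$,
\begin{align}
L\leq\frac nx+2\leq w, \qquad\text{where } w=\frac{2n}{x}. \label{eq:leaves}
\end{align}
The peers in one layer have disjoint subtrees, and each subtree contains a leaf. So every layer of this tree has at most $w$ peers.

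Let $k=\lfloor\log_\Delta w\rfloor\geq0$. The hypothesis $R\geq C/\Delta$ says that $1/x\leq\Delta-1$. By~\eqref{eq:mooreD}, we get $w\leq2(\Delta-1)n<\Delta^{D+1}$, and so $k\leq D$. The first $k$ layers hold fewer than $w$ peers by~\eqref{eq:moore}, and there are at most $D-k$ further layers. Therefore $n<w+(D-k)w$, which gives
\begin{align}
D>\frac nw+k-1>\frac nw+\log_\Delta w-2. \label{eq:width}
\end{align}
With $w=2n/x$, this is~\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The lower bound is~\eqref{eq:mooreD}. To attain it, send the whole stream down one $\Delta$-ary tree filled layer by layer, and add redundancy as in Section~\ref{sec:structure}. Each peer has at most $\Delta$ upload links, of total rate at most $\Delta R\leq C$.
\end{proof}

Part~(b) shows why~\eqref{eq:oldlower} needs a restriction on the rate. For fixed $n$, its right side tends to infinity as $R\to0$, while the least delay stays constant. The proof in~\cite{bv} substitutes the upper bound $1/x+2/n$ for the fraction of leaves, in a function whose monotonicity is asserted only on $(0,1)$. At low rates the substituted value lies outside that interval.

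Keeping the first inequality of~\eqref{eq:leaves} gives a bound that matches Proposition~\ref{prop:static} to within four hops.

\begin{prop} \label{prop:tight}
If $3C/4\leq R<C$ and $n\geq2x^2$, then every overlay of binary trees with Property~\ref{ppt:red} has $D>\log_2(n/x)+x-3$.
\end{prop}

\begin{proof}
The proof of~\eqref{eq:width} applies to any $w$ with $L\leq w\leq 2n/x$. Take $\Delta=2$ and $w=n/x+2$. Then $w>n/x$ and $n/w=x/(1+2x/n)\geq x-2x^2/n\geq x-1$.
\end{proof}

\section{Conclusion}

Under the redundancy requirement of~\cite{bv}, spare capacity limits the number of leaves in some tree, and the number of leaves limits the size of each of its layers. These two observations and the degree bound give the converse. The upper bound comes from following one path along which the subtree size halves. For binary trees, $R\geq3C/4$ and $n\geq2x^2$, the least delay of a static overlay is $\log_2(n/x)+x+O(1)$. We do not know whether this delay can be maintained under churn by a deterministic distributed algorithm with constant repair time.

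\end{document}
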